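# Convergence Rates for the Causal Zig-Zag: Sharp Uniform Mixing Times Over Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Zig-Zag of Schauer and Wienöbst is a non-reversible sampler on Markov equivalence classes of directed acyclic graphs (DAGs). They proved that it converges to any positive target, without giving a rate. We give an explicit exponential rate for every such target. For the uniform distribution on classes with $n$ vertices, and more generally for a fixed weight per edge, we determine the order of the convergence time. The time until all transition probabilities are within a factor $1\pm\varepsilon$ of their limits is $\Theta(n^2\log(n/\varepsilon))$, which takes $\Theta(n^4\log(n/\varepsilon))$ jumps in expectation. From the empty graph, time $O(n+\log(1/\varepsilon))$ suffices. The reversible counterpart of the sampler obeys the same bounds, so momentum does not change the worst-case order. It does reduce the asymptotic variance of the edge count by a factor of order at least $n$.

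**Keywords:** MCMC; Markov Equivalence Classes; Mixing Times; Logarithmic Sobolev Inequalities.

## 1. Introduction

A DAG whose vertices are random variables encodes conditional independences between them. Different DAGs can encode the same independences, and they then belong to the same Markov equivalence class (MEC). Uncertainty about a causal structure is therefore naturally described by a distribution on the set $\mathcal M_n$ of MECs with $n$ vertices.

Schauer and Wienöbst (2023) introduced the *Causal Zig-Zag* to sample from such distributions. It moves in continuous time by the Insert and Delete operators of Chickering (2002), and a direction variable decides which of the two is in use. Their main theorem states that, for every strictly positive target, the process is irreducible and its transition probabilities converge to the target. Their evidence on the speed of convergence is experimental.

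There are three obstacles to a rate. The direction is never refreshed: it changes only where the insertion and deletion rates are out of balance. A class can contain anywhere from $1$ to $n!$ DAGs, so estimates for DAGs do not transfer directly. Finally, a class can have exponentially many neighbours, so a bound on time does not by itself bound the number of jumps.

Write $m(\gamma)$ for the number of edges of $\gamma\in\mathcal M_n$, and let $\pi_\theta\{\gamma\}\propto\theta^{m(\gamma)}$ for a fixed $\theta>0$. The case $\theta=1$ is the uniform distribution. Our contributions are as follows.

1. For every positive target, we bound the convergence rate of the Causal Zig-Zag explicitly in terms of the reversible Zanella process (Theorem 5). This contains the convergence theorem of Schauer and Wienöbst.
2. For $\pi_\theta$, the uniform mixing time of both samplers is $\Theta(n^2\log(n/\varepsilon))$. From the empty graph it is $O(n+\log(1/\varepsilon))$. This is our main result (Theorem 7).
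3. For $\pi_\theta$, the asymptotic variance of the edge count is $\Theta(n^2)$ without momentum and $O(n)$ with momentum (Theorem 8).
4. For $\pi_\theta$, both samplers make $\Theta(n^2t)$ jumps in expectation up to time $t\ge1$, from every starting state (Theorem 10).

As an illustration, consider the first experiment of Schauer and Wienöbst. It targets the uniform distribution, starts from the empty graph and records the edge count. Both the start and the statistic are invariant under relabelling the vertices. Our results show that such an experiment cannot detect the slowest modes of either sampler. They also show that the advantage of momentum for this statistic grows with $n$.

## 2. Related work

Markov chains on MECs go back to Madigan et al. (1996). He et al. (2013) constructed a reversible chain for sparse classes, and Bernstein and Tetali (2017) described obstacles to analysing it by canonical paths or coupling. The closest quantitative result is that of Zhou and Chang (2023). They prove rapid mixing of a reversible sampler built from Chickering's operators, on sparse classes and under assumptions that concentrate the posterior on the true class. The targets $\pi_\theta$ are spread over $e^{\Theta(n^2)}$ dense classes, and we know of no published polynomial bound for either sampler in this setting.

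Direction variables were analysed by Diaconis et al. (2000). Power and Goldman (2019) combined non-reversibility with the locally balanced rates of Zanella (2020); see also Jansson et al. (2025). General variance comparisons are due to Andrieu and Livingstone (2021) and Gagnon and Maire (2024). Barboni et al. (2026) obtain exponential convergence for discrete Hamiltonian dynamics with refreshed momentum. Our gain for the edge count parallels the gain for the Curie–Weiss magnetisation in Bierkens and Roberts (2017).

Layer decompositions of random DAGs appear in Kuipers and Moffa (2015). Schmid and Sly (2022) use their regeneration points to estimate the number and size of MECs. Our cuts adapt this idea to an exact representation of $\pi_\theta$. We combine them with a martingale decomposition in the manner of Lu and Yau (1993).

## 3. Preliminaries

**Graphs and notation.** Let $[k]=\{1,\dots,k\}$, $n\ge2$ and $N=\binom n2$. A vertex set is *ancestral* if it contains the parents of its members. A function is *symmetric* if relabelling the vertices does not change it. Norms and inner products are those of $L^2$ for the measure at hand, and $\operatorname{Ent}f=\mathrm E[f\log f]-\mathrm Ef\log\mathrm Ef$.

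When the target is $\pi_\theta$, we put $p=\theta/(1+\theta)$, $q=1-p$ and $\rho=\max(p,q)$. Positive constants $c,C$ may change from line to line. They depend only on $\theta$ and on the balancing function below, and we assume that $n$ exceeds a constant of the same kind.

**Markov equivalence classes.** Two DAGs are equivalent exactly when they have the same skeleton and the same v-structures, that is, induced subgraphs $x\to y\leftarrow z$ (Verma and Pearl, 1990). An edge is *compelled* if it has the same orientation throughout the class, and *undirected* otherwise. We use three facts. The first follows from this characterisation. For the others see Chickering (1995) and Andersson et al. (1997).

- **(M1)** Equivalent DAGs induce equivalent DAGs on every vertex set. If $W$ is ancestral in $G$, replacing $G[W]$ by an equivalent DAG preserves the class of $G$. Hence an edge within $W$ is compelled in $G$ exactly when it is compelled in $G[W]$.
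- **(M2)** The ends of an undirected edge have the same compelled parents. In particular, if $x\to y$ is compelled and $x,z$ are non-adjacent, an edge $y\to z$ is compelled.
- **(M3)** If $G\ne G'$ are equivalent, some edge $x\to y$ of $G$ that is reversed in $G'$ is *covered*, meaning $\operatorname{Pa}_G(y)=\operatorname{Pa}_G(x)\cup\{x\}$.

The *depth* of a vertex is the greatest length of a directed path of compelled edges ending there. It increases strictly along compelled edges and, by (M2), is constant along undirected ones. Restriction to an ancestral set preserves it.

A vertex is *removable* if it is a sink in some member of the class. Equivalently, turning all its edges towards it changes no v-structure. This is a condition on the triples containing the vertex, so it passes to induced subgraphs. Some vertex of maximal depth is removable, since one can follow edges from such a vertex to a sink.

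Adjacent removable vertices have the same closed neighbourhood, since otherwise one of them would be a tail of a v-structure. We call them *twins*. The removable vertices thus split into mutually non-adjacent cliques, the *twin groups*, and depth is constant on each group.

**Operators.** We write $\eta\in\operatorname{Insert}(\gamma)$ and $\gamma\in\operatorname{Delete}(\eta)$ if adding an edge $x\to y$ to some $G\in\gamma$ gives a DAG $G'\in\eta$. We then call $(\gamma,\eta)$ a *link*. Only v-structures containing both $x$ and $y$ change along it.

- **(O)** In $G'$ these are $x\to y\leftarrow t$, for $t\in\operatorname{Pa}_G(y)$ non-adjacent to $x$. In $G$ they are $x\to h\leftarrow y$, for $h\notin\operatorname{Pa}_G(y)$ adjacent to both. So either class, together with $(x,y)$ and $\operatorname{Pa}_G(y)$, determines the other.

**The two samplers.** Let $\pi>0$ be the target, and let the balancing function $g:(0,\infty)\to(0,\infty)$ satisfy $g(t)=tg(1/t)$. The *Zanella process* moves along links in both directions at rate $\lambda(\gamma\curvearrowright\eta)=g(\pi\{\eta\}/\pi\{\gamma\})$. Its generator is $L=L_++L_-$, split into insertions and deletions. The corresponding total rates are $\Lambda_+$ and $\Lambda_-$. Put
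$$\Lambda=\Lambda_++\Lambda_-,\qquad b=\Lambda_+-\Lambda_-=Lm.$$
With $\omega(\gamma,\eta)=\pi\{\gamma\}\lambda(\gamma\curvearrowright\eta)=\omega(\eta,\gamma)$, the Dirichlet form is
$$\mathcal E(f)=-\langle f,Lf\rangle=\sum_{\text{links}}\omega(\gamma,\eta)\,(f(\eta)-f(\gamma))^2.$$

The *Causal Zig-Zag* has states $\gamma^d$ with $d=\pm1$. It performs only the insertions when $d=+1$ and only the deletions when $d=-1$. It reverses $d$ at rate $(-db(\gamma))^+$. We denote its generator by $\tilde L$ and set $\tilde\pi\{\gamma^d\}=\pi\{\gamma\}/2$.

For $\pi_\theta$, every rate along a link is $g(\theta)$ or $g(1/\theta)$. Every pair of vertices gives at least one move, so $\Lambda\ge cN$.

**Standard inequalities.** We use the following; see Diaconis and Saloff-Coste (1996) for background.

- Under a product Bernoulli$(p)$ law, $\operatorname{Var}F$ and $\operatorname{Ent}F^2$ are at most $C\sum_e\mathrm E(F(A^e)-F(A))^2$, where $A^e$ is $A$ with entry $e$ flipped.
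- $\operatorname{Ent}f=\sup\{\mathrm E[f\psi]:\mathrm Ee^\psi\le1\}$.
- A logarithmic Sobolev inequality implies the Poincaré inequality with the same constant.
- $\operatorname{Ent}f^2\le\operatorname{Ent}(f-\mathrm Ef)^2+2\operatorname{Var}f$ (Rothaus, 1985).

For a uniform permutation $\sigma$ of $[n]$ and $\tau_i=(i\ \,i+1)$, we also have
$$\operatorname{Ent}\phi^2\le Cn^2\sum_{i<n}\mathrm E(\phi(\sigma\tau_i)-\phi(\sigma))^2.\tag{1}$$
This is known (see Caputo and Sohier, 2015). Appendix B recalls its derivation from a theorem of Lee and Yau (1998).

## 4. The reversible walk on equivalence classes

In this section $\pi=\pi_\theta$. The first step separates a random class into labels and an independent shape.

An *ordered DAG* is an array $A=(A_{ij})_{i<j}\in\{0,1\}^N$, with $i\to j$ when $A_{ij}=1$. We call its vertices *positions*, and we call the parent set $P_j$ *row $j$*. Write $A[k]$ for the restriction to $[k]$, and $\mathbb P,\mathbb E$ for the product Bernoulli$(p)$ law and its expectation. Let $\Phi(\sigma,A)$ be the class obtained by giving position $i$ the label $\sigma(i)$.

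A *peeling rule* picks a random removable vertex in each class, on any vertex set, with probabilities that do not depend on the labels. Let $r_k(A)$ be the probability that it picks $k$ in the class of $A[k]$. Define
$$\nu(A)\propto\mathbb P(A)\prod_{k=1}^nr_k(A),\qquad\mathcal D(F)=\sum_e\mathrm E_\nu(F(A^e)-F(A))^2.$$
Here $F$ is defined on the whole cube, and $A^e$ may lie outside the support of $\nu$.

**Lemma 1.** *If $\sigma$ is uniform and independent of $A\sim\nu$, then $\Phi(\sigma,A)\sim\pi_\theta$. For $F=f\circ\Phi$, we have $\mathrm E_\sigma\mathcal D(F(\sigma,\cdot))\le C\mathcal E(f)$.*

*Proof.* Apply the rule to $\gamma$, call the chosen vertex $\sigma(n)$, delete it, and continue. By (M1) and induction, orienting the skeleton along $\sigma$ gives a member of $\gamma$. Conversely, if $\Phi(\sigma,A)=\gamma$, then $\sigma$ and $\gamma$ determine $A$, and the procedure produces $\sigma$ with probability $\prod_kr_k(A)$. These products therefore sum to one over $\Phi^{-1}(\gamma)$. The first claim follows since $\mathbb P(A)\propto\theta^{m(\gamma)}$.

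The $N$ flips of $A$ lead to distinct classes linked to $\gamma$. This gives the second claim. ∎

Unless stated otherwise we use the *depth rule*: choose a twin group of maximal depth uniformly, then one of its members uniformly. The following proposition is the main technical step and is proved in Appendix A.

**Proposition 2.** *For the depth rule the following hold.*

*(a) $\operatorname{Var}_\nu F\le C\mathcal D(F)$ for all $F$.*

*(b) For each $i<n$ there is an event $\Omega_i\subseteq\{A_{i,i+1}=0\}$ on which exchanging positions $i$ and $i+1$ is a $\nu$-preserving bijection. The densities $\chi_i=1_{\Omega_i}/\nu(\Omega_i)$ satisfy $\sum_i\operatorname{Cov}_\nu(\chi_i,F)^2\le C\operatorname{Var}_\nu F$ for all $F$.*

For $F=f\circ\Phi$, put $\bar F(\sigma)=\mathrm E_\nu F(\sigma,\cdot)$. Part (a) and Lemma 1 give
$$\|F-\bar F\|^2\le C\mathcal E(f).\tag{2}$$

**Theorem 3.** *Under $\pi_\theta$:*

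*(a) $\operatorname{Var}f\le C\mathcal E(f)$ for symmetric $f$;*

*(b) $\operatorname{Ent}f^2\le C\mathcal E(f)+Cn\|f\|^2$ for symmetric $f$;*

*(c) $\operatorname{Ent}f^2\le Cn^2\mathcal E(f)$ for all $f$.*

*Proof.* Part (a) is (2), since $\bar F$ is then constant. Part (b) is proved in Appendix B.

For (c), exchanging positions $i,i+1$ and replacing $\sigma$ by $\sigma\tau_i$ leaves the labelled DAG unchanged. Hence $\mathrm E_\nu[\chi_iF(\sigma,\cdot)]=\mathrm E_\nu[\chi_iF(\sigma\tau_i,\cdot)]$, that is,
$$\bar F(\sigma\tau_i)-\bar F(\sigma)=\operatorname{Cov}_\nu(\chi_i,F(\sigma,\cdot))-\operatorname{Cov}_\nu(\chi_i,F(\sigma\tau_i,\cdot)).$$
Proposition 2(b) and (2) now give $\sum_i\mathrm E(\bar F(\sigma\tau_i)-\bar F(\sigma))^2\le C\mathcal E(f)$. By (1),
$$\operatorname{Ent}\bar F^2+\operatorname{Var}\bar F\le Cn^2\mathcal E(f).\tag{3}$$

We combine (2) and (3) through an Orlicz norm, as in Bobkov and Götze (1999). On pairs $(\sigma,A)$ define the norm
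$$\|H\|_*^2=\sup\{\mathrm E[H^2\psi]:\psi\ge0,\ \mathrm Ee^\psi\le2\}.$$
By the variational formula for entropy, $\|H\|_*^2$ is within absolute factors of $\operatorname{Ent}H^2+\|H\|^2$. A non-zero $r_k$ is at least $k^{-2}$, so every atom has mass at least $e^{-Cn^2}$. Thus $\psi\le Cn^2$ in the supremum, and $\|H\|_*^2\le Cn^2\|H\|^2$. For centred $f$ we obtain
$$\operatorname{Ent}f^2+2\|f\|^2\le C\|F-\bar F\|_*^2+C\|\bar F\|_*^2\le Cn^2\mathcal E(f).$$
Rothaus's inequality removes the centring. ∎

We need two further estimates, proved in Appendix B. Let $\mathcal H$ be the space of functions on $\mathcal M_n$ that are invariant under relabellings fixing vertex $1$ and whose average over all relabellings is zero.

**Lemma 4.** *(a) We have $m=\alpha b+Y$, where $\alpha=-1/(g(\theta)+g(1/\theta))$, the function $Y$ is symmetric, and $\operatorname{Var}Y\le Cn$.*

*(b) There is $u_0\in\mathcal H$ with $\|u_0\|^2\ge cn^2$, $\mathcal E(u_0)\le C$ and $\|L_-u_0\|\le C$.*

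Since $\mathcal D(m)=N$ and $\pi(b)=0$, Proposition 2(a) and Lemma 4(a) imply
$$\operatorname{Var}m\le Cn^2,\qquad\|b\|\le Cn.\tag{4}$$

## 5. Convergence of the Causal Zig-Zag sampler

Let $\pi>0$ be arbitrary for now. Write a function on the extended space as $f(\gamma^d)=u(\gamma)+dv(\gamma)$, so that $\|f\|^2=\|u\|^2+\|v\|^2$. Put
$$B=\tfrac12(L_+-L_-),\qquad D=-\tfrac12L+|b|.$$
Detailed balance gives $L_\pm^*=L_\mp\mp b$, so $B^*=-B-b$. The reversal rate is $(|b|-db)/2$, and therefore
$$\tilde Lf=\bigl(\tfrac12Lu-B^*v\bigr)+d\,(Bu-Dv),\qquad\tilde{\mathcal E}(f):=-\langle f,\tilde Lf\rangle=\tfrac12\mathcal E(u)+\langle v,Dv\rangle.\tag{5}$$
As $B1=0$, the law $\tilde\pi$ is stationary.

To bound $D$ from below we use summation by parts:
$$\pi(b\psi)=\sum_{\text{links}}\omega(\gamma,\eta)(\psi(\gamma)-\psi(\eta)),\tag{6}$$
where $\eta$ is the class with more edges. We write $T_t$ for the transition kernel.

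**Theorem 5.** *Let $\pi>0$, and let $\operatorname{gap}(L)$ be the spectral gap of the Zanella process. For all states $\zeta,\zeta'$ of the Causal Zig-Zag,*
$$\left|\frac{T_t(\zeta,\zeta')}{\tilde\pi\{\zeta'\}}-1\right|\le\frac{e^{-\kappa_0t}}{\sqrt{\tilde\pi\{\zeta\}\tilde\pi\{\zeta'\}}},\qquad\kappa_0=\min\left\{\frac{\operatorname{gap}(L)}2,\ \frac{\min_\gamma\Lambda(\gamma)}{4N^2}\right\}>0.$$

*Proof.* Deleting edges connects every class to the empty graph, so $\kappa_0>0$. Put $\phi=N/2-m$ and $X=\pi(\Lambda v^2)$. Taking $\psi=\phi v^2$ in (6) gives
$$\pi(b\phi v^2)=\frac X2+\sum_{\text{links}}\omega(\gamma,\eta)\frac{\phi(\gamma)+\phi(\eta)}2\bigl(v(\gamma)^2-v(\eta)^2\bigr).$$
Since $|\phi|\le N/2$, Cauchy–Schwarz yields
$$X\le N\pi(|b|v^2)+N\sqrt{2X\mathcal E(v)}\le N\pi(|b|v^2)+N^2\mathcal E(v)+X/2.$$
Hence $X\le4N^2\langle v,Dv\rangle$. By (5), $\tilde{\mathcal E}(f)\ge\kappa_0\operatorname{Var}f$, so $T_t$ contracts centred functions by the factor $e^{-\kappa_0t}$. Apply this to the centred indicators of $\zeta$ and $\zeta'$. ∎

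For $\pi_\theta$, the direction is forgotten at a rate that does not deteriorate with $n$.

**Lemma 6.** *For $\pi=\pi_\theta$, there is a constant $c_0>0$ with $D\ge c_0$.*

*Proof.* By (6) with $\psi=1_{\{m\le k\}}$, the total $\omega$-weight of the links between levels $k$ and $k+1$ is at most $\pi|b|$. So $\pi(\Lambda1_{\{m=k\}})\le2\pi|b|$ for every $k$. By (4) and Chebyshev's inequality, some level has probability at least $c/n$. As $\Lambda\ge cN$, we get $\pi|b|\ge cn$. The Paley–Zygmund inequality and (4) give $\pi(|b|\ge1)\ge c$.

Let $F=v\circ\Phi$. The event $\{|b|\ge1\}$ depends only on $A$, so it is independent of $\bar F$. Consequently
$$c\|\bar F\|^2\le\mathrm E[1_{\{|b|\ge1\}}\bar F^2]\le2\|F-\bar F\|^2+2\pi(|b|v^2).$$
With (2), this gives $\|v\|^2\le C\langle v,Dv\rangle$. ∎

For either sampler, with stationary law $\mu$, define
$$\delta_\zeta(t)=\max_{\zeta'}\left|\frac{T_t(\zeta,\zeta')}{\mu\{\zeta'\}}-1\right|,\qquad t_\infty(\varepsilon)=\inf\{t:\max_\zeta\delta_\zeta(t)\le\varepsilon\}.$$
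Let $t_{\rm TV}(\varepsilon)\le t_\infty(\varepsilon)$ be the worst-case mixing time in total variation.

**Theorem 7.** *Fix $\theta>0$ and a balancing function. For all sufficiently large $n$ and all $0<\varepsilon\le1/4$, both the Causal Zig-Zag and the Zanella process with target $\pi_\theta$ satisfy*
$$cn^2\log(n/\varepsilon)\le t_\infty(\varepsilon)\le Cn^2\log(n/\varepsilon),\qquad t_{\rm TV}(\varepsilon)\ge cn^2\log(1/\varepsilon).$$
*If $\zeta$ is the empty graph, with either direction, then $\delta_\zeta(t)\le\varepsilon$ for all $t\ge C(n+\log(1/\varepsilon))$.*

*Proof.* We treat the Causal Zig-Zag. For the Zanella process, omit $v$ and the terms involving $B$.

*Functional inequalities.* The chain rule for entropy and the two-point logarithmic Sobolev inequality give
$$\operatorname{Ent}_{\tilde\pi}f^2\le\tfrac12\operatorname{Ent}_\pi(u+v)^2+\tfrac12\operatorname{Ent}_\pi(u-v)^2+2\|v\|^2.$$
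Also $\operatorname{Var}f=\operatorname{Var}u+\|v\|^2$. By (5) and Lemma 6, $\mathcal E(u)+\mathcal E(v)+\|v\|^2\le C\tilde{\mathcal E}(f)$. So all three parts of Theorem 3 hold for $(\tilde\pi,\tilde{\mathcal E})$.

*Upper bounds.* We use a standard differential inequality (see Montenegro and Tetali, 2006). Let $h_t$ be the density of the law at time $t$, and put $y(t)=\log\|h_t\|^2$. Then
$$y(0)\le Cn^2,\qquad y'=-2\tilde{\mathcal E}(h_t)/\|h_t\|^2,\qquad\operatorname{Ent}h_t^2\ge y\|h_t\|^2,$$
the last by Jensen's inequality. Part (c) gives $y'\le-cy/n^2$. Hence $\|h_t-1\|^2=e^y-1\le\varepsilon$ for $t\ge Cn^2\log(n/\varepsilon)$.

If the initial law is symmetric, so is $h_t$. Part (b) then gives $y'\le-c(y-Cn)$, so $y\le Cn$ after time $C\log n$. From then on, part (a) gives $\|h_t-1\|^2\le e^{Cn-ct}$.

The time-reversed process has the same Dirichlet form, so its densities $h_t^*$ obey the same bounds. Indicating starting states by superscripts,
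$$T_{2t}(\zeta,\zeta')/\tilde\pi\{\zeta'\}-1=\langle h_t^\zeta-1,\ h_t^{*\zeta'}-1\rangle.$$
Cauchy–Schwarz proves the upper bound on $t_\infty$. If $\zeta$ is the empty graph, the left side is unchanged by relabelling $\zeta'$. Averaging over relabellings makes both initial laws symmetric, which proves the last assertion.

*Lower bounds.* A test function with small Dirichlet form does not suffice for a non-reversible process. We therefore construct a real eigenvalue. The operators $L,B,B^*,D$ commute with relabelling and so preserve $\mathcal H$. For $0\le\kappa\le c_0/2$, consider the self-adjoint Schur complement
$$S_\kappa=-\tfrac12L-\kappa+B^*(D-\kappa)^{-1}B\quad\text{on }\mathcal H.$$
Since $\mathcal H$ is orthogonal to the constants, $S_0$ is positive definite.

Take $u_0$ from Lemma 4(b), and write $Bu_0=\frac12Lu_0-L_-u_0$. From $D\ge-\frac12L$ and $D\ge c_0$ we get
$$\langle Bu_0,D^{-1}Bu_0\rangle\le\mathcal E(u_0)+2c_0^{-1}\|L_-u_0\|^2\le C.$$
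As $(D-\kappa)^{-1}\le2D^{-1}$, it follows that $\langle u_0,S_\kappa u_0\rangle\le C-c\kappa n^2$. By continuity of the smallest eigenvalue, $S_\kappa u=0$ for some $0<\kappa\le C/n^2$ and some non-zero $u\in\mathcal H$. With $v=(D-\kappa)^{-1}Bu$, equation (5) gives $\tilde Lf=-\kappa f$.

The function $f$ is fixed by the relabellings that fix vertex $1$, and its $n$ relabelled copies sum to zero. They span a non-zero quotient of the standard representation of the symmetric group, which is irreducible of dimension $n-1$. The eigenspace therefore has dimension at least $n-1$.

Let $\Pi$ be the projection onto the constants. Evaluating the Hilbert–Schmidt norm on an orthonormal basis of the eigenspace gives
$$\max_\zeta\delta_\zeta(t)^2\ge\|T_t-\Pi\|_{\rm HS}^2\ge(n-1)e^{-2\kappa t}.$$
This is the lower bound on $t_\infty$. Finally, from a state maximising $|f|$, the total variation distance is at least $e^{-\kappa t}/2$. ∎

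## 6. The effect of momentum on the edge count

For a stationary sampler $Z$, the asymptotic variance of $f$ is
$$\operatorname{avar}(f)=\lim_{t\to\infty}t^{-1}\operatorname{Var}\int_0^tf(Z_s)\,ds.$$
Its square root is a seminorm. For centred $f$, it equals $2\langle f,(-L)^{-1}f\rangle$ or $2\langle f,(-\tilde L)^{-1}f\rangle$, respectively.

**Theorem 8.** *For the target $\pi_\theta$, both samplers satisfy $\operatorname{avar}(f)\le C\operatorname{Var}f$ for symmetric $f$. Moreover,*
$$cn^2\le\operatorname{avar}_{\rm Zanella}(m)\le Cn^2,\qquad\operatorname{avar}_{\text{Zig-Zag}}(m)\le Cn.$$

*Proof.* By Theorem 3(a) and its version for $\tilde{\mathcal E}$, centred symmetric functions decay at rate $c$. This proves the first claim and, by (4), the upper bound for the Zanella process.

Next, $\mathcal E(m)=\pi(\Lambda)/2\ge cn^2$, while $\mathcal E(m)=-\langle m,b\rangle\le Cn\sqrt{\operatorname{Var}m}$. By Cauchy–Schwarz,
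$$\operatorname{avar}_{\rm Zanella}(m)\ge2(\operatorname{Var}m)^2/\mathcal E(m)\ge c\,\mathcal E(m)^3/n^4\ge cn^2.$$

For the Causal Zig-Zag, Lemma 4(a) and the first claim reduce the problem to bounding $\operatorname{avar}(b)$. Solve $-\tilde L(u+dv)=b$. By (5), $Bu=Dv$ and $\langle b,u\rangle\ge\langle v,Dv\rangle$. Since $B^*1=-b$,
$$\langle b,u\rangle=-\langle1,Dv\rangle\le\sqrt{\langle1,D1\rangle\langle v,Dv\rangle}\le\sqrt{\pi|b|\,\langle b,u\rangle}.$$
Thus $\operatorname{avar}(b)=2\langle b,u\rangle\le2\pi|b|\le Cn$. ∎

## 7. The number of jumps

The complete graph has exponentially many neighbours in $\mathcal M_n$. The next lemma shows that the links can nevertheless be shared out evenly.

**Lemma 9.** *Each link can be assigned to one of its two classes so that no class receives more than $n(n-1)$ links.*

*Proof.* Represent the link $(\gamma,\eta)$ by $G$ and $G'$, with inserted edge $x\to y$. Suppose that every parent of $y$ in $G$ that is non-adjacent to $x$ is a compelled parent in $\gamma$. By (O), $(\gamma,x,y)$ then determines $\eta$, and we assign the link to $\gamma$.

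Otherwise there is such a parent $t$ with $t-y$ undirected in $\gamma$. Then $x\to y\leftarrow t$ is a v-structure of $\eta$. Suppose that a parent $z$ of $y$ in $G'$ had $z-y$ undirected in $\eta$. By (M2), $x\to z\leftarrow t$ would be a v-structure of $G'$, and hence of $G$. In $\gamma$ this gives
$$\operatorname{depth}(t)<\operatorname{depth}(z)\le\operatorname{depth}(y),$$
which is impossible as $t-y$ is undirected. So all parents of $y$ in $G'$ are compelled. By (O), $(\eta,x,y)$ determines $\gamma$, and we assign the link to $\eta$.

Each class receives at most one link per ordered pair $(x,y)$. ∎

**Theorem 10.** *For the target $\pi_\theta$ and any starting state, the expected number of jumps of either sampler up to time $t$ lies between $cn^2t$ and $Cn^2(t+1)$.*

*Proof.* The total jump rate is $\Lambda$ or $\max(\Lambda_+,\Lambda_-)$, and $\Lambda\ge cN$ gives the lower bound.

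If a link is assigned to the class $o$, then $f(\gamma)^2+f(\eta)^2\le3f(o)^2+2(f(\gamma)-f(\eta))^2$. Summing over links gives $\pi(\Lambda f^2)\le Cn^2\|f\|^2+2\mathcal E(f)$. On the extended space this becomes
$$\tilde\pi(\Lambda f^2)\le Cn^2\|f\|^2+4\tilde{\mathcal E}(f).$$
So the semigroup generated by $\tilde L+\Lambda/4$ has norm at most $e^{Cn^2t}$. By the Feynman–Kac formula,
$$\mathrm E_\zeta\exp\Bigl(\tfrac14\int_0^t\Lambda(Z_s)\,ds\Bigr)\le e^{Cn^2t}/\tilde\pi\{\zeta\}\le e^{Cn^2(t+1)}.$$
Jensen's inequality gives the upper bound. The same argument applies to $L$. ∎

For fixed $\varepsilon$, the two times in Theorem 7 therefore cost $\Theta(n^4\log n)$ and $O(n^3)$ jumps in expectation. The gain in Theorem 8 holds at comparable numbers of jumps.

## 8. Conclusions

We have given the convergence theorem for the Causal Zig-Zag an explicit rate for all positive targets, and the optimal order of its uniform mixing time for the targets $\pi_\theta$. The slow modes concern the vertex labels. Momentum does not remove them, but a start from the empty graph avoids them.

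Three questions remain open. In total variation, our worst-case bounds differ by a factor $\log n$. We do not claim that the bound from the empty graph is sharp. Finally, our constants depend on $\theta$, so edge weights tending to zero and general posteriors are covered only by Theorem 5.

## Appendix A. Regeneration under the depth rule

Let $\mathcal F_k$ be generated by the first $k$ rows. Call $A[k]$ *admissible* if $r_1\cdots r_k>0$, that is, if depth is non-decreasing along its positions. In that case $r_k=1/(s_kt_k)$, where $s_k$ is the number of deepest twin groups of $A[k]$ and $t_k$ is the size of the group of $k$.

**Lemma 11.** *Let $l\ge2$, and let $A[l-1]$ be admissible.*

*(a) If $l-1\in P_l$, then $A[l]$ is admissible, $s_l\le s_{l-1}+1$ and $t_l\le t_{l-1}+1$.*

*(b) There is a set of rows $Q(A[l-1])$, defined by prescribing at most two entries, each of which makes $A[l]$ admissible with $s_l,t_l\le4$. The prescription never sets $A_{l-1,l}=0$, and for $l\ge4$ it does not involve $A_{l-2,l}$.*

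*Proof.* (a) Position $l$ is at least as deep as $l-1$. The other deepest removable vertices of $A[l]$ are deepest and removable in $A[l-1]$. A twin of $l$ is equal or adjacent to $l-1$, so it belongs to the group of $l-1$ in $A[l-1]$.

(b) For $l=2$, prescribe nothing. Suppose next that $l-1$ has depth zero and $s_{l-1}\ge4$. There are four pairwise non-adjacent positions, and two of them lie in $[l-3]$. Require these two to be in $P_l$. Then $l$ is the only vertex of positive depth.

In the remaining case, prescribe $A_{l-1,l}=1$ and $A_{1,l}=1-A_{1,l-1}$. By the proof of (a), a twin of $l$ would force $P_l=P_{l-1}\cup\{l-1\}$. So $t_l=1$. If $s_{l-1}\le3$, we are done by (a). Otherwise $l-1$ has positive depth. Position $1$ has depth zero, so it is a compelled parent of exactly one of $l-1$ and $l$. By (M2), $l-1\to l$ is compelled, and $s_l=1$. ∎

Combining the two parts gives the following.

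- **(R)** If $A[l-1]$ is admissible, $P_l\in Q(A[l-1])$, and each of the next $i$ rows contains its predecessor, then $r_l,\dots,r_{l+i}\ge(4+i)^{-2}$.

For $j\ge4$, put
$$E_j^-=\{A_{j-3,j-1}=0,\ A_{j-3,j}=A_{j-1,j}=1\}.$$
On this event, $j-1\to j$ lies in a v-structure and is compelled.

**Lemma 12.** *For admissible $A[k]$ with $1\le k<n$, and every $P\subseteq[k]$,*
$$c\,r_{k+1}\,\mathbb P(P_{k+1}=P)\le\nu(P_{k+1}=P\mid A[k])\le C\,\mathbb P(P_{k+1}=P),$$
*where $r_{k+1}$ is evaluated with row $k+1$ equal to $P$.*

*Proof.* Put
$$z_j=\frac{q^{\binom j2}}{j!}\sum_{G\text{ DAG on }[j]}\theta^{m(G)},\qquad h_k=\mathbb E\Bigl[\prod_{l>k}r_l\Bigm|A[k]\Bigr].$$
The conditional probability in the lemma equals $\mathbb P(P_{k+1}=P)\,r_{k+1}h_{k+1}/h_k$. It therefore suffices to show that $pz_j\le z_{j+1}\le z_j$, and that $cz_{n-k}\le h_k\le z_{n-k}$ for admissible $A[k]$.

*The numbers $z_j$.* Consider a random DAG with law proportional to $\theta^m$. On $i+j$ vertices, its expected number of ancestral sets of size $i$ is $z_iz_j/z_{i+j}$. As $z_0=z_1=1$, the number $X_j$ of sources on $j$ vertices has mean $z_{j-1}/z_j\ge1$.

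Now take DAGs on complementary sets of sizes $i,j\ge1$, and fix the endpoint of a longest directed path in the first. Add edges from the first set to the second, requiring every source of the second DAG to be a child of this endpoint. The first set can be recovered from the result: it consists of the $i$ vertices whose longest incoming paths are shortest. Hence $z_{i+j}\ge z_iz_j\,\mathrm Ep^{X_j}$.

Taking $j=1$ gives $z_{i+1}\ge pz_i$, so $\mathrm EX_j\le1/p$ for all $j$. Jensen's inequality then gives $z_{i+j}\ge p^{1/p}z_iz_j$.

*The upper bound on $h_k$.* Let $U=[n]\setminus[k]$. An *extension* is a DAG on $[n]$ in which $[k]$ is ancestral and induces $A[k]$. Choose an extension $G$ with probability proportional to $\theta^{m(G)}$. Let $e(G)$ be the number of extensions equivalent to $G$, and let $\beta(G)$ be the probability that peeling its class removes $U$ first. Summing over the orderings of $U$, as in Lemma 1, gives
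$$h_k=z_{n-k}\,\mathrm E[\beta(G)/e(G)]\le z_{n-k}.$$

*The lower bound on $h_k$.* Suppose first that $k-1\to k$ is compelled. Given $G[U]$, the edges from $[k]$ to $U$ are independent Bernoulli$(p)$ variables. So with probability at least $(pq)^{1/p}$, every source of $G[U]$ is a child of $k$ but not of $k-1$. By (M2), all of $U$ is then deeper than $[k]$, and $\beta(G)=1$.

By (M3), $e(G)=1$ unless $G$ has a covered edge within $U$. Let $y$ be the head of such an edge, and let $W$ be its set of proper ancestors in $U$, with $|W|=i$. Both $[k]\cup W$ and $[k]\cup W\cup\{y\}$ are ancestral. Given the graph on $[k]\cup W$, there are at most $i$ choices for the parent set of $y$, each of Bernoulli probability at most $\rho^{k+i}$. Summing over $W$ and $y$ bounds the probability of such an edge by
$$\sum_{i\ge1}i\rho^{k+i}\,\frac{z_i\,z_{n-k-i-1}}{z_{n-k}}\le C\rho^k.$$
Thus $h_k\ge cz_{n-k}$ whenever $k-1\to k$ is compelled and $k\ge k_0$, for a constant $k_0\ge4$.

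For a general admissible $A[k]$, put $k'=\min(n,k+k_0)$. Require that $P_{k+1}\in Q(A[k])$ and that rows $k+2,\dots,k'$ contain their predecessors. If $k'<n$, also require $E_{k'}^-$. These conditions have $\mathbb P$-probability at least $c$. By (R) and the previous case, $h_k\ge cz_{n-k'}\ge cz_{n-k}$. ∎

Lemma 12 and (R) have the following consequence, obtained by placing row $k+1$ in $Q(A[k])$ and adding the predecessor edges.

- **(F)** For fixed $K$ and $k\ge1$, any prescription of at most $K$ entries in rows $k+2,\dots,k+K$ has conditional probability at least $c_K>0$ given $\mathcal F_k$, provided it sets no $A_{l-1,l}$ to zero.

For $5\le j\le n-2$, define the *cut at $j$* by
$$E_j=E_j^-\cap\{A_{j,j+1}=A_{j+1,j+2}=1,\ A_{j-1,j+1}=A_{j,j+2}=0\}.$$
By (F), $\nu(E_j\mid\mathcal F_{j-3})\ge c$.

**Lemma 13.** *(a) On $E_j$, for admissible $A[j]$, the product $\prod_{l>j}r_l$ depends only on the rows after $j$. In particular, given $E_j$, those rows are independent of $\mathcal F_j$.*

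*(b) If $k\le l$ and an event $E$ depends only on rows after $l+s$, then $|\nu(E\mid\mathcal F_l)-\nu(E\mid\mathcal F_k)|\le Ce^{-cs}$.*

*Proof.* (a) Let $\delta$ be the depth of $j$. By (M2), positions $j+1$ and $j+2$ have depths $\delta+1$ and $\delta+2$, and $r_{j+1}=r_{j+2}=1$.

Let $l>j+2$, with $A[l-1]$ admissible. If $P_l\subseteq[j]$, then $l$ has depth at most $\delta+1$, so $r_l=0$. Otherwise all positions in $(j,l]$ have depth greater than $\delta$, and all edges from $[j]$ to $(j,l]$ are compelled.

In that case, a member of the class of $A[l]$ consists of two independent choices. The first is a member of the class of $A[j]$. The second is an acyclic orientation within $(j,l]$ that preserves the v-structures with head in $(j,l]$. Those with both tails in $[j]$ are preserved automatically, so the options for the second choice depend only on the rows after $j$.

These rows therefore determine the compelled edges and the removable vertices within $(j,l]$. The depth of a position in $(j,l]$ is $\delta+1$ plus the length of the longest compelled path to it within $(j,l]$. Hence they also determine $r_l$.

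(b) Run independent continuations of two admissible values of $A[l]$, and inspect $j=l+5,l+10,\dots$. At each inspection, both have a cut with conditional probability at least $c^2$. By (a), the rows after the first common cut have the same law in both. The probability of no common cut before $l+s$ is at most $Ce^{-cs}$. ∎

Let $\mathcal D_{a,j}$ be the part of $\mathcal D$ coming from entries in rows $a+1,\dots,j$. Let $E_n$ be the whole space.

**Lemma 14.** *Let $j-a\le K$, and suppose either that $0\le a\le j-2$ and $5\le j\le n-2$, or that $0\le a<j=n$. Let $H$ be the conditional mean of $F$ given $E_j$ and the rows outside $(a,j]$. Then*
$$\mathrm E_\nu[1_{E_j}(F-H)^2]\le C_K\mathcal D_{a,j}(F).$$

*Proof.* Row $1$ is empty, so we may assume $a\ge1$. Fix the outside rows. By Lemma 13(a), the block $\xi=(P_{a+1},\dots,P_j)$ has conditional law proportional to $\mathbb P(\xi)w(\xi)$, where $w=\prod_{a<l\le j}r_l\le1$. If $j<n$, this law and all sums below are restricted to $E_j^-$.

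Given $\xi$ with $w(\xi)>0$, process the rows $l=j-1,j-2,\dots,a+1$ in this order. If $j=n$, start at $l=n$ instead. In row $l$, first overwrite at most two entries to enter $Q(A[l-1])$, and then set $A_{l-1,l}=1$. By Lemma 11(b), the row stays in $Q(A[l-1])$, and $E_j^-$ is preserved when $j<n$.

Allowing idle steps, this gives a path of single flips with three steps per row. Its endpoint $\xi^*$ lies in the subcube $\mathcal Q$ on which $P_{a+1}\in Q(A[a])$ and every row of the block contains its predecessor. By (R), $w\ge c_K$ on $\mathcal Q$.

After the second and third steps in row $l$, the earlier rows are unchanged and (R) applies from $l$ onwards. These configurations have weight at least $c_Kw(\xi)$. So every step of the path has an endpoint $\xi'$ with
$$\mathbb P(\xi')w(\xi')\ge c_K\mathbb P(\xi)w(\xi).$$

A configuration at a given step has at most $8^K$ preimages. Indeed, given the overwritten values, the original rows can be recovered in increasing order, because the entries overwritten in a row are determined by the original earlier rows. Cauchy–Schwarz along the paths now gives
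$$\sum_\xi\mathbb P(\xi)w(\xi)(F(\xi)-F(\xi^*))^2\le C_K\sum_\xi\mathbb P(\xi)w(\xi)\sum_e(F(\xi^e)-F(\xi))^2.\tag{7}$$

Let $F_{\mathcal Q}$ be the $\mathbb P$-mean of $F$ on $\mathcal Q$. The same preimage count and $w\le1$ give
$$\sum_\xi\mathbb P(\xi)w(\xi)(F(\xi^*)-F_{\mathcal Q})^2\le C_K\sum_{\xi\in\mathcal Q}\mathbb P(\xi)(F(\xi)-F_{\mathcal Q})^2.$$
By the Poincaré inequality for the product law on $\mathcal Q$, and since $w\ge c_K$ there, this too is bounded by the right side of (7). Add the two bounds, normalise, and average over the outside rows. ∎

**Proof of Proposition 2(a).** Let $K\ge4$ be a constant to be chosen. Put $F_k=\mathrm E_\nu[F\mid\mathcal F_{\min(k,n)}]$ and $V_t=\|F_{(t+1)K}-F_{tK}\|^2$, so that $\operatorname{Var}_\nu F=\sum_{t\ge0}V_t$. Write $a=tK$ and $a'=a+K$.

If $a<n<a+3K$, Lemma 14 with $j=n$ gives $V_t\le C_K\mathcal D_{a,n}(F)$.

Now let $a+3K\le n$. For the $K$ indices $j=a'+3,\dots,a'+K+2$, set
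$$\psi_j=\frac{1_{E_j}}{\nu(E_j\mid\mathcal F_{a'})}\le C,\qquad G_j=\mathrm E_\nu[\psi_jF\mid\mathcal F_{a'}],\qquad G_j'=\frac{\mathrm E_\nu[1_{E_j}F\mid\mathcal F_a]}{\nu(E_j\mid\mathcal F_a)}.$$
Let $\psi,G,G'$ be their averages over $j$.

The variable $\psi$ is $\mathcal F_{a+3K}$-measurable and has conditional mean one given $\mathcal F_{a'}$. By Lemma 13(b), its conditional variance is at most $C/K$, with $C$ independent of $K$. Since $G-F_{a'}=\operatorname{Cov}(\psi,F_{a+3K}\mid\mathcal F_{a'})$, we get
$$\|G-F_{a'}\|^2\le\frac CK(V_{t+1}+V_{t+2}).$$

Let $H_j$ be the conditional mean in Lemma 14 for the block $(a,j]$. By Lemma 13(a), $\mathrm E_\nu[\psi_jH_j\mid\mathcal F_{a'}]=G_j'$. Jensen's inequality and Lemma 14 give
$$\|G_j-G_j'\|^2\le\mathrm E_\nu[\psi_j(F-H_j)^2]\le C_K\mathcal D_{a,j}(F).$$

As $G'$ is $\mathcal F_a$-measurable,
$$V_t\le\|F_{a'}-G'\|^2\le\frac CK(V_{t+1}+V_{t+2})+C_K\mathcal D_{a,a+3K}(F).$$
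Summing over $t$ gives $\operatorname{Var}_\nu F\le(2C/K)\operatorname{Var}_\nu F+3C_K\mathcal D(F)$. Choose $K\ge4C$. ∎

**Proof of Proposition 2(b).** For $i\le5$, let $\Omega_i$ be the event that $A[i+1]$ has no edges. On it, $r_l=1/l$ for $l\le i+1$. For $i\ge6$, put
$$\Omega_i=E_{i-1}^-\cap\{A_{i-1,i}=A_{i-1,i+1}=1,\ A_{i-2,i}=A_{i-2,i+1}=A_{i,i+1}=0\}.$$
On this event, (M2) makes $i-1\to i$ and $i-1\to i+1$ compelled. If $A[i-1]$ is admissible, then $r_i=1$ and $r_{i+1}=1/2$.

Exchanging $i$ and $i+1$ preserves $\Omega_i$ and the number of edges. It also preserves every other $r_l$, because the rule ignores labels. So it preserves $\nu$ on $\Omega_i$.

By (F) and Lemma 12, $\nu(\Omega_i)\ge c$. Lemma 13(b) then gives $|\operatorname{Cov}_\nu(\chi_i,\chi_j)|\le Ce^{-c|i-j|}$. The Gram matrix of the functions $\chi_i-1$ therefore has norm at most $C$, which is equivalent to the claimed inequality. ∎

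## Appendix B. Remaining proofs

**Proof of Theorem 3(b).** Here we use the rule that picks a removable vertex uniformly. Let $\ell_k$ be the number of removable vertices of $A[k]$. Put $w=\prod_k\ell_k^{-1}$ and $Z=\mathbb Ew\le1$, so that $\nu=w\mathbb P/Z$.

For each $A$, at most $3n$ flips decrease $w$. To see this, take each position $x$ that is not removable in $A$. In the first $A[k]$ where it is not removable, choose a triple witnessing this. A flip outside the pairs of these triples preserves all the witnesses, so it increases no $\ell_k$.

Since $f$ is symmetric, $F=f\circ\Phi$ depends only on $A$. Put $G=F\sqrt{w/Z}$. If $A,A'$ differ in one entry and $w(A)\le w(A')$, then
$$Z(G(A)-G(A'))^2\le2w(A)(F(A)-F(A'))^2+2w(A')F(A')^2\,1_{\{w(A)<w(A')\}}.$$
The logarithmic Sobolev inequality for $\mathbb P$ and Lemma 1 therefore give
$$\operatorname{Ent}_{\mathbb P}G^2\le C\mathcal E(f)+Cn\|f\|^2.$$
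By the variational formula for entropy,
$$\operatorname{Ent}_\nu F^2=\operatorname{Ent}_{\mathbb P}G^2+\mathbb E[G^2\log(Z/w)]\le2\operatorname{Ent}_{\mathbb P}G^2+\|f\|^2\log\mathbb E\prod_k\ell_k.$$

It remains to show $\mathbb E\prod_k\ell_k\le C^n$. A removable vertex that lies in $P_{k+1}$ stays removable only if it becomes a twin of $k+1$. Given $A[k]$, the probability that $k+1$ has a twin is at most $k\rho^k$. Otherwise $\ell_{k+1}$ is at most one plus the number of removable vertices of $A[k]$ outside $P_{k+1}$, which is binomial with parameters $\ell_k$ and $q$. Hence
$$\mathbb E[\ell_{k+1}2^{\ell_{k+1}}\mid A[k]]\le2(\ell_k+1)(1+q)^{\ell_k}+k\rho^k(k+1)2^{\ell_k+1}\le C\,2^{\ell_k}.$$
Iterating proves the claim. ∎

**Proof of Lemma 4.** We return to the depth rule, and identify vertices with their positions in $A\sim\nu$.

*Tail estimates.* For $y<x$, write $y\Rightarrow x$ if at least two positions $z>(x+y)/2$ satisfy $y\to z\to x$. Apply (F) to every second row. Except with probability $Ce^{-c(x-y)}$, position $y$ has at least $c(x-y)$ children in $((x+y)/2,x)$. Applying the upper bound of Lemma 12 to row $x$ then gives
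$$\nu(y\not\Rightarrow x)\le Ce^{-c(x-y)}.\tag{8}$$

Similarly, except with probability $Ce^{-cx}$, a given $y<x$ is non-adjacent to at least $cx$ positions in $[x-1]$. For $y\le x/2$ this follows from (F), and otherwise from Lemma 12 applied to row $y$. So, by Lemma 12 for row $x$, the probability that $y\to x$ is an edge lying in fewer than two v-structures is at most $Ce^{-cx}$. Also $\nu(P_x=P_y)\le C\rho^{x-1}$.

Define the following random variables.

- $R_0$ is the largest $x$ that is the head of an edge lying in fewer than two v-structures, or that has $P_x=P_y$ for some $y<x$.
- $R$ is the least integer $R\ge2R_0$ such that $y\Rightarrow x$ whenever $x>R$ and $y\le x/2$.
- For $x\ge2$, $R_x=\max\{x-y:y<x,\ y\not\Rightarrow x\}$, and $R_1=0$.

All of them have exponential tails, uniformly in $n$ and $x$. For $x>R$ we have $x-R_x>x/2>R_0$.

An edge with head beyond $R_0$ is compelled. It remains compelled, with the same orientation, after a move that deletes any other edge. This is because the deleted pair cannot lie in both of two v-structures containing the edge.

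Let $\Delta$ be the largest number of undirected edges at a vertex. Undirected edges lie within $[R_0]$ and join positions of equal depth, and depth is monotone in position. So $\Delta\ge s$ implies that some $s$ consecutive positions within $[R_0]$ span no v-structure. A set of size $s$ contains $\lfloor s/3\rfloor^2$ triples of which no two share a pair. By Lemma 12,
$$\nu(\Delta\ge s)\le\nu(R_0>s^2)+s^2C^s(1-p^2q)^{\lfloor s/3\rfloor^2}\le Ce^{-cs^2}.$$
Thus every fixed moment of $M=R^22^\Delta$ is bounded uniformly in $n$. By (O), at most $M$ neighbouring classes arise from pairs within $[R]$.

*Part (a).* Consider a pair $y<x$ with $x>R$. All edges at $x$ are compelled. By (O), inserting or deleting $y\to x$ gives exactly one class.

We claim that inserting $x\to y$ is possible exactly when $A$ has no directed path from $y$ to $x$. If there is no such path, the edge can be added to $A$. If there is one, there is also a compelled one. For $y\le x/2$ this follows from $y\Rightarrow x$, and otherwise from $y>R_0$.

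When this insertion is possible, we have $y>R_0$, so it gives exactly one class. That class differs from the one obtained by inserting $y\to x$. Indeed, $P_x\ne P_y$, and a parent of just one of the two positions is non-adjacent to the other. It forms a v-structure with exactly one orientation of the new edge.

Let $I$ be the number of pairs $y<x$ with no directed path from $y$ to $x$ in $A$. We have shown that
$$|\operatorname{Insert}(\gamma)|=N-m+I+O(M),\qquad|\operatorname{Delete}(\gamma)|=m+O(M).$$
Since $b=g(\theta)|\operatorname{Insert}(\gamma)|-g(1/\theta)|\operatorname{Delete}(\gamma)|$, it suffices to prove $\operatorname{Var}I\le Cn$.

Write $I=\sum_\ell I_\ell$, where $I_\ell$ counts the pairs with $x-y=\ell$. The indicator of such a pair depends only on rows $y+1,\dots,y+\ell$, and has mean at most $Ce^{-c\ell}$ by (8). Lemma 13(b) gives $\operatorname{Var}I_\ell\le Cn\ell e^{-c\ell}$. Summing the standard deviations proves (a).

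*Part (b).* For a label $i$, let $U_i(\gamma)$ count the vertices from which $i$ can be reached by a directed path of compelled edges, including $i$ itself. Let $x=\sigma^{-1}(i)$, which is uniform and independent of $A$. Before or after a deletion, such a path can only increase its position once it is beyond $R_0$.

Suppose $x>R$. Every $y<x-R_x$ has two edge-disjoint paths to $x$ whose edges have heads beyond $R_0$. So $y$ is counted both before and after any deletion. Whether a position in $[x-R_x,x]$ is counted depends only on the edges within this interval. Each of them gives one deletion, and that deletion changes $U_i$ by at most $R_x$.

Suppose $x\le R$. Then $1\le U_i\le R$ before and after any deletion. By (M1), deleting an edge with head beyond $R$ does not change $U_i$.

In both cases,
$$|U_i-x|\le R_x+R,\qquad\sum_{\eta\in\operatorname{Delete}(\gamma)}|U_i(\eta)-U_i(\gamma)|\le(R_x+1)^3+RM.$$
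The right sides are bounded in $L^2$. Hence $\|L_-U_i\|\le C$. Every link is a deletion from one of its ends, so also $\mathcal E(U_i)\le C$.

The function $u_0=U_1-\frac1n\sum_iU_i$ lies in $\mathcal H$ and inherits both bounds. Its $L^2$ distance from $\sigma^{-1}(1)-(n+1)/2$ is at most $C$. Therefore $\|u_0\|^2\ge cn^2$ for large $n$. ∎

**Proof of (1).** Theorem 5 of Lee and Yau (1998) gives, for a uniform $\lfloor n/2\rfloor$-subset $W$ of $[n]$,
$$\operatorname{Ent}\psi^2\le\frac Cn\sum_{x<y}\mathrm E(\psi(W^{xy})-\psi(W))^2,$$
where $W^{xy}$ is the image of $W$ under the transposition $(x\ y)$.

Let $a_n$ be the best constant in (1), with $a_1=0$. Condition on $W=\sigma([\lfloor n/2\rfloor])$. The two halves of $\sigma$ are then independent uniform orderings. By tensorisation, the conditional entropy contributes the constant $\max(a_{\lfloor n/2\rfloor},a_{\lceil n/2\rceil})$.

For the remaining entropy, apply the displayed inequality to $\psi=\mathrm E[\phi^2\mid W]^{1/2}$. By the triangle inequality in $L^2$, the sum is at most $\sum_{i<j}\mathrm E(\phi(\sigma\,(i\ j))-\phi(\sigma))^2$. Each transposition is a product of fewer than $2n$ adjacent ones, none used more than twice. So each term is at most $4n$ times the sum in (1). This gives
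$$a_n\le\max(a_{\lfloor n/2\rfloor},a_{\lceil n/2\rceil})+Cn^2,$$
and hence $a_n\le Cn^2$. ∎
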